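# VC and Rademacher Bounds for Large-scale Structured Prediction without Couplings

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A collective classifier is often trained on a single large network, in which the $n$ nodes are dependent and the predictions interact. London, Huang and Getoor [9] stated a Rademacher bound for this setting. It assumes that the data have a bounded *coupling matrix* $\mathbf\Theta$ and that the hypotheses have *uniform collective stability*. Later work [3, 10, 11] obtains rates from covering and PAC-Bayes arguments, which either randomize the predictor or require it to vary smoothly with its parameters.

Bounds that use only VC dimension, Rademacher complexity or Gaussian complexity are known for non-collective predictors under other assumptions: mixing in time [12], small log-influences [6] and, most recently, Dobrushin's condition [5]. To our knowledge, no valid bound of this kind is known under the coupling condition. That condition reveals the nodes in one fixed order. General martingale arguments then lead to sequential complexities [15], which do not vanish even for thresholds on the line.

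We show that the bound of [9] is false as stated, and we prove a replacement for arbitrary hypothesis classes. Our bounds depend on one number $\gamma$, which measures how far revealing a node moves the *marginal* distributions at the other nodes. If each input can affect at most $b$ predictions across the class, then $\gamma\le(1+b)\|\mathbf\Theta\|_\infty$. However, $\gamma$ can be constant even when no good coupling exists and concentration of measure fails. We obtain three rates:

- $\gamma\sqrt{\mathfrak R}$, where $\mathfrak R$ is the empirical Rademacher complexity used in [9];
- $\gamma\,\mathfrak R^*\ln^2 n$, where $\mathfrak R^*$ is the worst-case Rademacher complexity;
- $\gamma\sqrt{(d/n)\ln(n/(\gamma^2d))}$, where $d$ is the VC dimension.

The first and third are optimal up to constant factors, including the square root in the first and the logarithm in the third. The second is optimal up to the power of the logarithm. The main tool is a transfer lemma for martingales whose values are probability measures. It shows that a small sample from the final measure behaves like an i.i.d. sample from the initial one.

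## 2 Preliminaries

We use the setting of [9]. Let $\mathcal X$ and $\mathcal Y$ be countable, let $\mathcal Z\triangleq\mathcal X\times\mathcal Y$, and let $\mathbf Z=(\mathbf X,\mathbf Y)\in\mathcal Z^n$ be a random field on a graph $G$ with nodes $[n]$. Let $\mathcal H$ be a class of maps $h:\mathcal X^n\to\hat{\mathcal Y}^n$, where $\hat{\mathcal Y}\subseteq\mathbb R$. We call $h$ *nodewise* if $h(\mathbf x)_i$ depends only on $i$ and $x_i$.

The loss $\ell(y,\hat y)$ takes values in an interval of length $M$ and is $\lambda$-Lipschitz in $\hat y$. The empirical loss and the risk are

$$L(h,\mathbf Z)\triangleq\frac1n\sum_{i=1}^n\ell(Y_i,h(\mathbf X)_i),\qquad \overline L(h)\triangleq\mathbb E[L(h,\mathbf Z)].$$

We write $\mu f$ for $\int f\,d\mu$, and $\|\mu-\nu\|\triangleq\sup_A|\mu(A)-\nu(A)|$. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

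### 2.1 Concentration Inequalities

Consider two prefixes $(\mathbf z,a),(\mathbf z,a')\in\mathcal Z^t$ of positive probability, and fix a coupling of the two conditional distributions of $\mathbf Z$. For $j>t$, let $\theta_{t,j}$ be the supremum, over such prefixes, of the probability that the coupled copies differ at node $j$. Setting $\theta_{t,t}=1$ and $\theta_{t,j}=0$ for $j<t$ defines the coupling matrix $\mathbf\Theta$ [4]. Its largest row sum is $\|\mathbf\Theta\|_\infty$. Maximal couplings are used in [9], but our upper bounds allow any.

A class has uniform collective stability $\beta$ if $\sup_h\|h(\mathbf x)-h(\mathbf x')\|_1\le\beta$ whenever $\mathbf x$ and $\mathbf x'$ differ at one node. Theorem 2 of [9] asserts that, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies

$$\overline L(h)\le L(h,\mathbf Z)+2\lambda\mathfrak R(\mathcal H,\mathbf Z)+(M+3\lambda\beta)\|\mathbf\Theta\|_\infty\sqrt{\frac{\ln(2/\delta)}{2n}},\tag{$*$}$$

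with $\mathfrak R$ as in Definition 1 below. Section 4 gives counterexamples. The only concentration result we need is the Azuma–Hoeffding inequality.

**Theorem 1.** *If $D_1,\dots,D_n$ are martingale differences with $|D_t|\le d_t$ for constants $d_t$, then $\mathbb P\{\sum_tD_t>(2u\sum_td_t^2)^{1/2}\}\le e^{-u}$ for all $u>0$.*

### 2.2 Covering Numbers

Let $\mathcal F$ be a class of $[0,1]$-valued functions. Let $N(a,m)$ be the least number such that, on any $m$ points, the value vectors of $\mathcal F$ can be covered by that many closed sup-norm balls of radius $a$.

The *pseudo-dimension* of $\mathcal F$ is the VC dimension of the sets $\{(s,v):f(s)\ge v\}$. The *fat-shattering dimension* $\mathrm{fat}(a)$ is the largest $m$ for which there are points $s_1,\dots,s_m$ and levels $v_1,\dots,v_m$ such that every sign vector $\boldsymbol\sigma$ has an $f\in\mathcal F$ with $\sigma_j(f(s_j)-v_j)\ge a$ for all $j$. We use two standard facts, for $0<a\le1$ and $d\ge1$.

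- **(F1)** A binary class of VC dimension at most $d$ has $N(0,m)\le(em/d)^d$ for $m\ge d$. A class of pseudo-dimension at most $d$ has $\ln N(a,m)\le Cd\ln(2m/a)$ [2, Chapters 3 and 12].
- **(F2)** If $\mathrm{fat}(a/4)\le m$, then $\ln N(a,m)\le C\,\mathrm{fat}(a/4)\ln^2(2m/a)$ [1], [2, Theorem 12.8]. When $\mathrm{fat}(a/4)=0$, one ball suffices.

## 3 Generalization

We first define the measures of complexity and dependence that enter the bounds.

**Definition 1.** For independent uniform signs $\sigma_1,\dots,\sigma_n$, the *empirical* and *worst-case Rademacher complexities* are

$$\mathfrak R(\mathcal H,\mathbf Z)\triangleq\mathbb E_{\boldsymbol\sigma}\sup_h\Big|\frac1n\sum_{i=1}^n\sigma_ih(\mathbf X)_i\Big|,\qquad \mathfrak R_n^*(\mathcal H)\triangleq\sup_{(\mathbf x^j,i_j)_{j\le n}}\mathbb E_{\boldsymbol\sigma}\sup_h\Big|\frac1n\sum_{j=1}^n\sigma_jh(\mathbf x^j)_{i_j}\Big|.$$

The *dimension* of $\ell\circ\mathcal H$ is the pseudo-dimension of the functions $(\mathbf z,i)\mapsto\ell(y_i,h(\mathbf x)_i)$. For binary classifiers and the 0-1 loss, it is at most the VC dimension of the maps $(\mathbf x,i)\mapsto h(\mathbf x)_i$.

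**Definition 2.** The *profile* of node $i$ is $U_i\triangleq(Y_i,(h(\mathbf X)_i)_{h\in\mathcal H})$. The *influence* of step $t$ is

$$c_t\triangleq\sup_{\mathbf z,a,a'}\sum_{i=1}^n\big\|\mathbb P(U_i\in\cdot\mid\mathbf Z_{1:t}=(\mathbf z,a))-\mathbb P(U_i\in\cdot\mid\mathbf Z_{1:t}=(\mathbf z,a'))\big\|,$$

where both prefixes have positive probability. The *marginal influence* is

$$\gamma\triangleq\max\Big\{1,\ \Big(\frac1n\sum_{t=1}^nc_t^2\Big)^{1/2}\Big\}.$$

**Definition 3.** The class $\mathcal H$ has *joint collective stability* $b$ if, for any two inputs that differ at one node, there are at most $b$ nodes at which some $h\in\mathcal H$ changes its prediction.

For $\{0,1\}$-valued predictions, this is uniform collective stability with the supremum moved inside the norm. It holds for $r$ synchronous rounds of message passing or iterative classification, with $b$ the largest size of a ball of radius $r$ in $G$.

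**Lemma 1.** *If $\mathcal H$ has joint collective stability $b$, then $\gamma\le(1+b)\|\mathbf\Theta\|_\infty$.*

**Proof** The coupled copies differ in at most $\|\mathbf\Theta\|_\infty$ coordinates on average. Changing one coordinate alters at most $1+b$ profiles. Each distance in Definition 2 is at most the probability that the corresponding coupled profiles differ. ■

Our main result places no restriction on the field or the class.

**Theorem 2.** *For any $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$|\overline L(h)-L(h,\mathbf Z)|\le C\gamma\left(\sqrt{M\lambda\,\mathfrak R(\mathcal H,\mathbf Z)}+M\sqrt{\frac{\ln(2/\delta)}n}\right),\tag{1}$$

$$|\overline L(h)-L(h,\mathbf Z)|\le C\gamma\left(\lambda\,\mathfrak R^*_n(\mathcal H)\ln^2(2n)+M\sqrt{\frac{\ln(2/\delta)}n}\right),\tag{2}$$

*and, if $\ell\circ\mathcal H$ has dimension at most $d$, where $d\geq1$,*

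$$|\overline L(h)-L(h,\mathbf Z)|\le CM\gamma\sqrt{\frac{d\ln\big(e+n/(\gamma^2d)\big)+\ln(2/\delta)}n}.\tag{3}$$

If independent examples are listed one after another, the sequence $(c_t)$ repeats and $\gamma$ does not change. This gives the version for several examples.

**Corollary 1.** *Suppose each hypothesis is applied separately to $m$ independent realizations of $\mathbf Z$. Then Theorem 2 holds for the pooled sample, with $mn$ in place of $n$ and the same $\gamma$.*

The theorem also covers predictions that depend on the whole input with decaying strength, which is the case anticipated in [9, Section 4].

**Corollary 2.** *Let $b_r$ be the largest size of a ball of radius $r$ in $G$. Suppose that, for all $h$, $i$ and $r\ge0$, we have $|h(\mathbf x)_i-h(\mathbf x')_i|\le\rho_r$ whenever $\mathbf x$ and $\mathbf x'$ agree within distance $r$ of $i$.*

*(i) For each fixed $r$, (2) holds with $b_r\|\mathbf\Theta\|_\infty$ in place of $\gamma$ and with $2\lambda\rho_r$ added to the right side.*

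*(ii) Suppose that $\bar\beta\triangleq\sum_{r\ge0}b_{r+1}\rho_r<\infty$ and that $\ell\circ\mathcal H$ has dimension at most $d$, where $d\geq1$. Then, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$|\overline L(h)-L(h,\mathbf Z)|\le C(M+\lambda\bar\beta)\|\mathbf\Theta\|_\infty\sqrt{\frac{d\ln(2n)+\ln(2/\delta)}n}.$$

The proofs rest on three lemmas. After shifting and rescaling the loss, we may assume that it takes values in $[0,1]$ and that $M=1$. The set $\mathcal S$ of possible profiles is countable. Each hypothesis defines a loss function $f:\mathcal S\to[0,1]$, and we let $\mathcal F$ be the class of these functions. Define

$$\mu_t\triangleq\frac1n\sum_{i=1}^n\mathbb P(U_i\in\cdot\mid\mathbf Z_{1:t}),\qquad\omega\triangleq\frac\gamma{\sqrt n},\qquad\Phi\triangleq\sup_{f\in\mathcal F}|\mu_nf-\mu_0f|.$$

Then $\mu_0f$ is the risk and $\mu_nf$ is the empirical loss. The measures $\mu_t$ form a martingale. Since $\mu_{t-1}$ is an average of the possible values of $\mu_t$,

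$$\|\mu_t-\mu_{t-1}\|\le c_t/n,\qquad\sum_t(c_t/n)^2\le\omega^2,\qquad\omega^2\ge1/n.\tag{4}$$

The lemmas use only these properties and the fact that $\mu_0$ is deterministic. We may assume $\omega\le1$, because our bounds on $\Phi$ are otherwise trivial.

Call $\varphi:\mathcal S^k\to\mathbb R$ *Lipschitz* if changing one argument changes its value by at most 1. Write $\varphi[\mu]\triangleq\int\varphi\,d\mu^{\otimes k}$. The transfer lemma is a second-order expansion in the style of Lindeberg's method.

**Lemma 2.** *If $\varphi$ is Lipschitz and $u>0$, then, with probability at least $1-e^{-u}$,*

$$\varphi[\mu_n]\le\varphi[\mu_0]+k(k-1)\omega^2+k\omega\sqrt{2u}.$$

**Proof** Write $\Delta\triangleq\mu_t-\mu_{t-1}=\|\Delta\|(\nu^+-\nu^-)$, where $\nu^\pm$ are probability measures. For $v\in[0,1]$, the measure $\mu_{t-1}+v\Delta$ is a probability measure. Let $p(v)\triangleq\varphi[\mu_{t-1}+v\Delta]$, a polynomial in $v$.

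The derivative $p'(0)$ is a sum of $k$ integrals. Each has one factor $\Delta$ and $k-1$ factors $\mu_{t-1}$. Hence $p'(0)$ has conditional mean zero given $\mathbf Z_{1:t-1}$, and $|p'(0)|\le k\|\Delta\|$.

The derivative $p''(v)$ is a sum of $k(k-1)$ integrals. Each has two factors $\Delta$, and its other factors are probability measures. Each is therefore $\|\Delta\|^2$ times an average of mixed differences of $\varphi$ in two arguments. Such a difference has absolute value at most 2, so Taylor's theorem gives

$$\varphi[\mu_t]-\varphi[\mu_{t-1}]\le p'(0)+k(k-1)\|\Delta\|^2.$$

Sum over $t$, use (4), and apply Theorem 1 to the first-order terms. ■

We next reduce the class to finitely many representatives, up to rare disagreements. Chen, Liang and Wang [5] use such a division under Dobrushin's condition. The double sampling step is classical [7, 17].

**Lemma 3.** *Let $a\ge0$, $k\ge1$ and $N(a,2k)\le N<\infty$. There is a deterministic map $\pi:\mathcal F\to\mathcal F$ with at most $N$ values and the following property. For each $u>0$, with probability at least $1-e^{-u}$, all $f\in\mathcal F$ and both $\mu\in\{\mu_0,\mu_n\}$ satisfy*

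$$\mu\{|f-\pi f|>6a\}\le\frac{2\log_2N+2}k+k\omega^2+\omega\sqrt{2u}.$$

**Proof** For $S,S'\in\mathcal S^k$, let $\psi(S,S')$ be the largest number of entries of $S'$ at which $|f-g|>6a$, over pairs $f,g\in\mathcal F$ with $|f-g|\le2a$ on $S$.

Draw $S$ and $S'$ independently from $\mu_0^{\otimes k}$, and fix a cover of radius $a$ and size at most $N$ on the $2k$ points. Then swap the $j$th entries of $S$ and $S'$ with probability $1/2$, independently for each $j$. This preserves the joint distribution.

Suppose that $\psi\ge v$ after the swaps, for an integer $v\ge1$, and consider the centers that approximate a witnessing pair. These centers differ by more than $4a$ on a set of at least $v$ positions, all of which lie in $S'$. For a fixed pair of centers, this has probability at most $2^{-v}$. Thus

$$\mathbb E\psi\le\sum_{v\ge1}\min\{1,N^22^{-v}\}\le2\log_2N+2.$$

Fix $S$ so that the Lipschitz function $\varphi\triangleq\psi(S,\cdot)$ has $\varphi[\mu_0]\le2\log_2N+2$. Partition $\mathcal F$ according to a cover on $S$, and let $\pi f$ be a representative of the part containing $f$. Then $|f-\pi f|\le2a$ on $S$. It follows that

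$$k\,\mu\{|f-\pi f|>6a\}\le\varphi[\mu]$$

for every probability measure $\mu$. Lemma 2 completes the proof. ■

For real-valued classes we chain with truncated links, as is done for bracketing entropy [13].

**Lemma 4.** *Let $a_l\triangleq2^{-l}$. For any integer $J\ge0$ and any $u\ge1$, with probability at least $1-4e^{-u}$,*

$$\Phi\le12a_J+C\omega\sum_{l=0}^Ja_l\sqrt{\ln N(a_l,2n)+u+l}.$$

**Proof** Let $E_l\triangleq\ln N(a_l,2n)+u+l$, which we may assume to be finite. Apply Lemma 3 with radius $a_l$, with $N=N(a_l,2n)$, with $k=\min\{n,\lceil\sqrt{E_l}/\omega\rceil\}$, and with $u+l$ in place of $u$. Call the resulting map $\pi_l$.

With probability at least $1-e^{-u-l}$, every set $B_l(f)\triangleq\{|f-\pi_lf|>6a_l\}$ has mass at most $C\omega\sqrt{E_l}$ under both $\mu_0$ and $\mu_n$. If $\sqrt{E_l}/\omega\le n$, this follows from Lemma 3. Otherwise $\omega\sqrt{E_l}>n\omega^2\ge1$, and it is trivial.

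Let $[\,\cdot\,]_a$ denote clipping to $[-a,a]$. Define

$$g_0\triangleq\pi_0f,\qquad g_l\triangleq[\pi_lf-\pi_{l-1}f]_{18a_l}\ \ (l\ge1),\qquad r_l\triangleq[f-\pi_lf]_{6a_l}.$$

Then $f=g_0+\sum_{l=1}^J(r_{l-1}-r_l)+r_J$. Both $r_{l-1}-r_l$ and $g_l$ are bounded by $18a_l$, and they coincide outside $B_{l-1}(f)\cup B_l(f)$. Therefore

$$\Big|f-\sum_{l=0}^Jg_l\Big|\le6a_J+\sum_{l=1}^J36a_l\big(\mathbb 1_{B_{l-1}(f)}+\mathbb 1_{B_l(f)}\big).\tag{5}$$

As $f$ varies, $g_l$ ranges over at most $N(a_l,2n)^2$ fixed functions. By Lemma 2 with $k=1$ and a union bound, all of them satisfy $|\mu_ng_l-\mu_0g_l|\le Ca_l\omega\sqrt{E_l}$ with probability at least $1-e^{-u-l}$. Integrate (5) against $\mu_0$ and $\mu_n$ and add the estimates. The total failure probability is at most $2\sum_le^{-u-l}\le4e^{-u}$. ■

We can now prove the main result.

**Proof [Theorem 2]** Let $u\triangleq\ln(12/\delta)$. We show that each bound fails with probability at most $4e^{-u}$.

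*Bound (1).* For $S=(s_1,\dots,s_k)$, define the Lipschitz functions

$$\varphi_\pm(S)\triangleq\sup_f\pm\sum_j\big(f(s_j)-\mu_0f\big),\qquad \chi(S)\triangleq\mathbb E_{\boldsymbol\sigma}\sup_f\sum_j\sigma_jf(s_j).$$

Symmetrization for i.i.d. samples gives $\varphi_\pm[\mu_0]\le2\chi[\mu_0]$. Jensen's inequality gives $k\Phi\le\max_\pm\varphi_\pm[\mu_n]$. Applying Lemma 2 to the two Lipschitz functions $(\varphi_\pm-2\chi)/3$, we find that, with probability at least $1-2e^{-u}$,

$$k\Phi\le2\chi[\mu_n]+3k^2\omega^2+3k\omega\sqrt{2u}.$$

A sample from $\mu_n$ consists of the profiles of $k$ uniformly drawn nodes. The expected number of repeated draws is at most $k^2/(2n)\le k^2\omega^2/2$. Deleting a draw changes $\chi$ by at most 1, and adding the undrawn nodes cannot decrease $\chi$, by Jensen's inequality. With $W\triangleq\chi(U_1,\dots,U_n)$, we thus have $\chi[\mu_n]\le W+k^2\omega^2/2$, and

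$$\Phi\le2W/k+4k\omega^2+3\omega\sqrt{2u}.$$

Apply this for every integer $j\ge0$, with $k=\lceil2^j/\omega\rceil$ and with $u+j$ in place of $u$. The total failure probability is at most $4e^{-u}$. The least $j$ with $4^j\ge W$ gives $\Phi\le C\omega(\sqrt W+\sqrt u)$. Finally, $W\le n\lambda\mathfrak R(\mathcal H,\mathbf Z)$ by the contraction inequality [8].

*Bound (2).* Let $R\triangleq\lambda\mathfrak R_n^*(\mathcal H)$. By contraction, $\chi\le nR$ on every tuple of at most $n$ points. Suppose that $m\le n$ points are fat-shattered at scale $a/4$. Repeating each of them $\lfloor n/m\rfloor$ times and using Khintchine's inequality gives

$$nR\ge\frac a4\,m\sqrt{\lfloor n/m\rfloor/2}\ge\frac a8\sqrt{mn}.$$

For $a>8R$ this excludes $m=n$, so $\mathrm{fat}(a/4)\le64nR^2/a^2<n$.

If $8R+1/n>1$, the bound is trivial. Otherwise let $J$ be the largest integer with $a_J\ge8R+1/n$, so that $J\le\log_2n$. By (F2),

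$$a_l\sqrt{\ln N(a_l,2n)}\le CR\sqrt n\,\ln(2n)\qquad(l\le J).$$

Lemma 4 now gives $\Phi\le C(R+1/n)+C\gamma R\ln^2(2n)+C\omega\sqrt u$, which implies (2).

*Bound (3).* Replace each $\mu_t$ by its product with the uniform distribution on $\{1/n,2/n,\dots,1\}$, and replace $f$ by $(s,v)\mapsto\mathbb 1[f(s)\ge v]$. This preserves (4) and changes each mean by at most $1/n$. We may therefore assume that $\mathcal F$ is binary, with VC dimension at most $d$. We may also assume $\omega^2d<1$, since the bound is otherwise trivial.

Set $E\triangleq d\ln(e+1/(\omega^2d))$ and $k\triangleq\lceil\sqrt E/\omega\rceil\ge d$. By (F1), $\ln N(0,2k)\le CE$. Lemma 3 with $a=0$ bounds both $\mu_0\{f\ne\pi f\}$ and $\mu_n\{f\ne\pi f\}$ by $C\omega\sqrt{E+u}$. Lemma 2 with $k=1$ and a union bound give the same estimate for $|\mu_n(\pi f)-\mu_0(\pi f)|$. Each of these two steps fails with probability at most $e^{-u}$. Hence $\Phi\le C\omega\sqrt{E+u}$. ■

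**Proof [Corollary 2]** Let $h^r(\mathbf x)_i$ be the prediction at $i$ after all inputs farther than $r$ from $i$ are replaced by a fixed symbol. Let $f^r$ be its loss. This truncation changes each loss by at most $\lambda\rho_r$, and it increases neither $\mathfrak R_n^*$ nor the dimension.

Moreover, $f^r$ is a function of $i$ and the restriction of $\mathbf Z$ to the ball of radius $r$ around $i$. Use these pairs in place of profiles. One coordinate affects at most $b_r$ of them, so the proof of Lemma 1 gives (4) with $\omega=b_r\|\mathbf\Theta\|_\infty/\sqrt n$. This proves (i).

For (ii), the balls stop growing by radius $n$ and $\rho_r\to0$, so

$$f=f^0+\sum_{r=0}^{n-1}(f^{r+1}-f^r).$$

The $r$th difference is bounded by $A_r\triangleq\min\{1,\lambda\rho_r\}$. Differences with $A_r<n^{-2}$ contribute at most $2/n$ to the deviation in total.

Rescale each remaining class of differences to $[0,1]$. Covering $f^r$ and $f^{r+1}$ separately by (F1) shows that the rescaled class has $\ln N(a,2n)\le Cd\ln(2n)$ for $a\ge1/(2n)$. Apply Lemma 4 with $J=\lceil\log_2n\rceil$ and $u=\ln(4(n+1)/\delta)$. The $r$th difference then contributes at most

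$$CA_rb_{r+1}\|\mathbf\Theta\|_\infty\sqrt{(d\ln(2n)+u)/n}.$$

The same bound holds for $f^0$, with 1 in place of $A_rb_{r+1}$. A union bound and a sum over $r$ finish the proof. ■

## 4 Lower Bounds

In this section, $Y_i\equiv1$, predictions lie in $[0,1]$, and $\ell(y,\hat y)=|y-\hat y|$. Thus $M=\lambda=1$, and $\overline L(h)-L(h,\mathbf Z)$ is the average prediction minus its expectation.

Our first example shows that uniform collective stability cannot support a bound in terms of either complexity in Definition 1.

**Proposition 1.** *There are an i.i.d. field and a class with $\beta=1$ and $\mathfrak R(\mathcal H,\mathbf Z)\le\mathfrak R_n^*(\mathcal H)\le1/\sqrt n$ such that $\sup_h(\overline L(h)-L(h,\mathbf Z))=1/2$ for every realization.*

**Proof** Let $\mathbf X$ be uniform on $\{\pm1\}^n$. For $\mathbf w\in\{\pm1\}^n$, let $h_{\mathbf w}(\mathbf x)_i\triangleq\frac12+\frac{\langle\mathbf w,\mathbf x\rangle}{2n}$. One input changes each prediction by at most $1/n$. Every risk is $1/2$, whereas $L(h_{\mathbf X},\mathbf Z)=0$. The complexity bound follows from $\mathbb E|\sum_j\sigma_j|\le\sqrt n$ and $\mathbb E\|\sum_j\sigma_j\mathbf x^j\|_1\le n^{3/2}$. ■

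Here $\|\mathbf\Theta\|_\infty=1$, so $(*)$ fails for large $n$. The step that breaks is the symmetrization in [9, Lemma 4]. The next example shows that $(*)$ also fails for nodewise predictors, and that (3) is sharp.

**Proposition 2.** *Let $T\ge1$, and let $d,p\ge1$ be integers with $4^pT^2d\le n$. There are a field and a nodewise binary class of VC dimension at most $d$ such that $\gamma\le T$ and*

$$\mathbb E\sup_h\big(\overline L(h)-L(h,\mathbf Z)\big)\ge cT\sqrt{dp/n}.$$

*If $p=1$, then also $\|\mathbf\Theta\|_\infty\le1+T$ and $\mathbb E\,\mathfrak R(\mathcal H,\mathbf Z)\le2\sqrt T(d/n)^{3/4}$.*

**Proof** Let $B\triangleq\lfloor n/(2dp)\rfloor\ge1$ and $\eta\triangleq T/(2n)$. Take $d$ complete binary trees of depth $p$, and give each non-root vertex mass $\eta\sqrt B$. The total is at most $2^pT\sqrt{d/(2n)}<1$. Place the remaining mass on a dummy point.

The first $dpB$ inputs are independent signs, in $p$ consecutive blocks of length $B$ for each tree. In each tree, start at the root and process its blocks in order. For a block with sum $S$, move the signed mass $\eta[S]_{\sqrt B}$ from the right child of the current vertex to the left child. Then step to the left child if $S\ge0$, and to the right child otherwise. This produces a probability measure $\nu$. Given the signs, the remaining inputs, of which there are at least $n/2$, are i.i.d. from $\nu$.

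A hypothesis selects a root-to-leaf path in each tree and predicts 1 exactly on the selected vertices. No two vertices of one tree are shattered, so the VC dimension is at most $d$.

Each transfer has mean zero given the earlier blocks. Hence changing the last revealed sign alters the conditional mean of $\nu$ only through the current block, and by at most $2\eta$ in total variation. The sign nodes have constant profiles. It follows that $c_t\le2\eta n=T$ at the sign nodes, and $c_t\le1$ at the others.

The paths followed by the construction gain mass $\eta\min\{|S|,\sqrt B\}$ from each block. By the Paley–Zygmund inequality, this has mean at least $c\eta\sqrt B$. The expected gap of the corresponding hypothesis is therefore at least $c\,dp\,\eta\sqrt B\ge cT\sqrt{dp/n}$.

Now let $p=1$. Changing one sign while keeping the others changes $\nu$ by at most $2\eta$. Coupling the later draws coordinatewise gives $\|\mathbf\Theta\|_\infty\le1+T$. The coupling can be taken maximal. Indeed, rerouting mass from $x\to y$ and $y\to z$ to $x\to z$ and $y\to y$ increases no disagreement probability, so a coupling that meets these bounds with the largest diagonal mass is maximal.

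Finally, each of the $2d$ non-root vertices occurs at most $n\eta\sqrt B$ times on average. Hence $n\,\mathbb E\mathfrak R\le2d(n\eta\sqrt B)^{1/2}$, which gives the last claim. ■

Taking $p$ as large as allowed matches (3) at constant confidence whenever $n\ge4T^2d$. Since classes of VC dimension $d$ have $\mathfrak R_n^*\le C\sqrt{d/n}$, the factor $\gamma$ and a factor $\sqrt{\ln n}$ are also needed in (2).

Taking $p=T=1$ and $d=\lceil n^{1/3}\rceil$ gives $\beta=1$, $\|\mathbf\Theta\|_\infty\le2$ and $\mathbb E\mathfrak R=O(n^{-1/2})$, while the expected gap is $\Omega(n^{-1/3})$. Integrating $(*)$ over $\delta$ would give $O(n^{-1/2})$.

The last example shows that (1) is sharp. It is a linear tree code built from a matrix with nonvanishing minors, as in [14].

**Proposition 3.** *Let $K\le k$ be positive integers with $kK\le n\le kK^2$. There are a field and a nodewise binary class with $\gamma\le K\sqrt{k/n}$ such that, for every realization, $\mathfrak R(\mathcal H,\mathbf Z)\le3k/n$ and*

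$$\sup_h\big(\overline L(h)-L(h,\mathbf Z)\big)\ge\frac{kK}{2n}\ge\gamma\sqrt{\mathfrak R(\mathcal H,\mathbf Z)/12}.$$

**Proof** Divide the first $kK$ nodes into $k$ consecutive groups of size $K$. Let $V$ be a $kK\times k$ matrix over $\mathbb F_q$ whose entry $V_{j,s}$ is zero when node $j$ lies in a group before $s$, and is otherwise free. For a large prime $q$, we can choose the free entries so that every minor that is a nonzero polynomial in them is nonzero.

Let the first $kK$ inputs be $VA$, with $A$ uniform on $\mathbb F_q^k$, and let the other inputs be constant. For $a\in\mathbb F_q^k$, set $h_a(\mathbf x)_j\triangleq\mathbb 1[x_j=(Va)_j]$ for $j\le kK$, and $h_a(\mathbf x)_j\triangleq0$ otherwise. The hypothesis with $a=A$ has gap $(1-1/q)kK/n$.

The first node of group $s$ reveals $A_s$ and determines the rest of that group. Every input in a later group remains marginally uniform. Thus $c_t\le K$ at $k$ steps and $c_t=0$ at all others, which bounds $\gamma$.

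Suppose that $a$ and $a'$ first differ at index $s$. We claim that $Va$ and $Va'$ agree at fewer than $k$ nodes of groups $s,\dots,k$. If not, let $s'\ge s$ be least such that groups $s,\dots,s'$ contain at least $s'-s+1$ agreements. Take the first $s'-s+1$ of these nodes. By minimality, the $r$th lies in a group of index at least $s+r-1$. The submatrix with these rows and with columns $s,\dots,s'$ therefore has free diagonal entries, so it is nonsingular. Yet it annihilates the nonzero vector $(a-a')_{s:s'}$, a contradiction.

Every prediction vector on the sample is consequently the indicator of a prefix, plus at most $k$ further ones. Doob's maximal inequality gives $n\mathfrak R\le2\sqrt{kK}+k\le3k$. ■

## 5 Discussion

Bounded marginal influence asks much less of the data than a bounded coupling matrix. Take $K=4$ and $n=4k$ in Proposition 3. Then $\gamma\le2$ for every nodewise class, but realizations with different values of $A_1$ differ at more than $3n/4$ nodes. Consider the normalized Hamming distance to the realizations with $A_1\in\{0,\dots,\lfloor q/2\rfloor-1\}$. It is either 0 or greater than $3/4$, each with probability at least $1/3$. The bounded-difference inequalities behind [3, 9, 10, 11] thus give no rate on this field, in any ordering of the nodes. Theorem 2 still gives $O(\sqrt{d\ln n/n})$.

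Dobrushin's condition is also a special case. For nodewise predictors, Dobrushin's comparison theorem and the node ordering in the proof of [5, Lemma 4.2] show that a coefficient $\alpha<1$ gives $\gamma\le1/(1-\alpha)$. Under that stronger assumption, the rate $\sqrt{d/((1-\alpha)n)}$ of [5] is sharper than (3). Proposition 2 shows that neither its square-root dependence on the influence nor its lack of a logarithm extends to our setting.

Two questions remain open. First, our matching lower bounds are in terms of $\gamma$. If $\|\mathbf\Theta\|_\infty$ itself is bounded, the best exponent of the empirical Rademacher complexity for nodewise classes lies between $1/2$ and $2/3$, and we do not know whether the logarithm in (3) is needed. Second, Proposition 1 forces a stronger stability assumption for Rademacher bounds, but its class has large pseudo-dimension. We do not know whether finite dimension suffices under uniform collective stability and a bounded coupling matrix alone.
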